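\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\CC{\mathbb{C}}
\numberwithin{equation}{section}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\im}{im}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{On a strongly polynomial operator scaling algorithm\\ by deg-det computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator scaling is the problem obtained from the dual of deg-det computation
when the degree of a rational function is replaced by the logarithm of the
absolute value of a complex number.
We show that it has a deterministic strongly polynomial algorithm.
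Given $m$ complex $n\times n$ matrices and $\epsilon>0$, the algorithm finds an
$\epsilon$-doubly stochastic scaling or certifies that the capacity is zero.
It uses ${\rm poly}(n,m,\log(1/\epsilon))$ arithmetic operations and comparisons,
and on rational input all intermediate numbers have polynomial bit length.
Previous bounds for operator scaling depend on the bit length of the entries.
The main ingredient is a closed formula, evaluated by one matrix inversion,
for a scaling that is optimal up to a factor $2^{{\rm poly}(n,m)}$ whenever the
capacity is positive.
Over $\QQ(t)$, the corresponding formula solves the dual deg-det problem exactly.
For weighted linear matroid intersection it gives Frank's weight splitting.
\end{abstract}

\section{Introduction}

Let $M_1,\ldots,M_m$ be $n\times n$ matrices over $\QQ(t)$, and call a matrix
{\em proper} if its entries have degree at most $0$. Consider the problem
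\begin{eqnarray*}
{\rm (P)}\quad \mbox{Max.} && \deg\det P+\deg\det Q\\
\mbox{s.t.} && PM_kQ \mbox{ is proper for all } k,\quad P,Q\in GL_n(\QQ(t)).
\end{eqnarray*}
Hirai~\cite{Hirai} showed that its value is the negative of the degree of the
Dieudonn\'e determinant of $\sum_kM_kx_k$.
He solved it by an algorithm, called {\bf Deg-Det}, whose number of iterations
depends on the degrees of the entries.
The case $M_k=a_kb_k^\top t^{c_k}$ is weighted linear matroid intersection.
For this case, Furue and Hirai~\cite{FH} made {\bf Deg-Det} strongly polynomial
and identified it with a variant of Frank's algorithm~\cite{Frank}.
Strong polynomiality was later extended to $M_k=A_kt^{c_k}$ with arbitrary
constant matrices $A_k$~\cite{HI,HIOS}.
In all these results, the magnitudes $t^{c_k}$ are given separately from the
linear algebraic data $A_k$.

No such separation is available in the archimedean version of (P).
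For a tuple $A=(A_1,\ldots,A_m)$ of complex $n\times n$ matrices, it reads
\begin{eqnarray*}
{\rm (P_\CC)}\quad \mbox{Sup.} && \log|\det P|+\log|\det Q|\\
\mbox{s.t.} && \textstyle\sum_k(PA_kQ)(PA_kQ)^*\preceq I,\quad P,Q\in GL_n(\CC).
\end{eqnarray*}
Its value is $-\frac12\log\capa A$, where
\[
\capa A:=\inf_{Y\succ0}\frac{\det\sum_kA_kYA_k^*}{\det Y}
\]
is the {\em capacity} of Gurvits~\cite{Gurvits}.
A tuple $B$ is {\em $\epsilon$-doubly stochastic} if $\sum_kB_kB_k^*$ and
$\sum_kB_k^*B_k$ are both within $\epsilon$ of $I$ in the spectral norm.
The {\em operator scaling problem} asks for $P,Q$ such that
$PAQ:=(PA_kQ)_k$ is $\epsilon$-doubly stochastic.
It underlies algorithms for noncommutative rank and orbit closure
intersection~\cite{GGOW,AGLOW}.
It is solvable in time polynomial in $n$, $m$, $\log(1/\epsilon)$ and the bit
length of the entries~\cite{AGLOW,BFGOWW}.
The bit length enters through the initial optimality gap, just as the degrees do
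in {\bf Deg-Det}.

We therefore ask of ${\rm (P_\CC)}$ the question that \cite{FH} answered for
matroid intersection.
We call an algorithm {\em strongly polynomial} if it performs
${\rm poly}(n,m,\log(1/\epsilon))$ operations $+,-,\times,/$ and comparisons on
real numbers, and if on rational input every intermediate number has bit length
polynomial in the input length and $\log(1/\epsilon)$.
A complex number is a pair of reals.
Square roots, rounding and access to the bits of the input are not among the
operations. Our results are as follows.
\begin{itemize}
\item Operator scaling has a deterministic strongly polynomial algorithm, and so
does approximation of the capacity within a factor $1+\epsilon$
(Theorem~\ref{thm:main}).
To our knowledge, no bound independent of the entries was known, even with
randomization or with polynomial dependence on $1/\epsilon$.
\item The initial gap is removed by a formula.
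We define an explicit matrix $L_A$ of polynomial size, linear in $A$.
If $\capa A>0$, then a partial trace of $(L_A^*L_A)^{-1}$ attains the infimum
defining $\capa A$ up to a factor $2^{{\rm poly}(n,m)}$, whatever the entries are
(Theorem~\ref{thm:formula}).
\item Over $\QQ(t)$ the formula is exact.
It solves (P) for arbitrary $M_k$, deterministically, with ${\rm poly}(n,m)$
operations in the field $\QQ(t)$ and comparisons of degrees
(Theorem~\ref{thm:degdet}).
\end{itemize}

The polynomials in our bounds have high degree, and we do not try to reduce it.
The input is the tuple $A$ itself and the target marginals are the identity.
We make no claim for general marginals, or for maps $Y\mapsto\sum_kA_kYA_k^*$
given in a form from which the $A_k$ must be extracted by square roots.

\paragraph{Related work.}
Strongly polynomial algorithms are known for two rank-one cases of scaling.
Linial, Samorodnitsky and Wigderson~\cite{LSW} treated nonnegative matrices.
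One of their algorithms starts from a maximum weight matching, and our formula
plays the role of this preprocessing.
Diakonikolas, Tzamos and Kane~\cite{DTK} computed Forster transforms with
randomization and polynomial dependence on $1/\epsilon$.
Dadush and Ramachandran~\cite{DR} solved frame scaling deterministically, for
arbitrary marginals and with dependence $\log(1/\epsilon)$.
As explained in \cite[Section 1.3]{DR}, these algorithms control the bit length
by floating point numbers or by a rounding operation.
For Forster transforms our result removes that operation
(Example~\ref{ex:forster}).
On the non-archimedean side, Oki~\cite{Oki} computed valuations of Dieudonn\'e
determinants in time depending on a bound for the valuation.

Several ideas below come from elsewhere.
Bounding the total order of vanishing of a space of polynomials by its Wronskian
is the method behind the subspace designs of Guruswami and Kopparty~\cite{GK}.
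The use of such designs to test Hall-type conditions by the rank of one explicit
rectangular matrix is due to Chatterjee, Ghosh, Gurjar, Raj and
Thierauf~\cite{CGGRT}; see also \cite{KS}.
Our matrix $L_A$ is of this kind, and we claim no novelty for the rank criterion
in Proposition~\ref{prop:criterion}.
What we add is a singly exponential bound on its least singular value, and the
fact that its inverse contains a nearly optimal scaling.
Reading dual variables from an inverse matrix goes back to
Sankowski~\cite{Sankowski} for bipartite matching.
A perturbed capacity, similar in purpose to the one in Lemma~\ref{lem:normal},
appears in \cite{FSG}.
Apart from classical facts, the proofs of our three theorems use only one
external result, the weakly polynomial algorithm of \cite{AGLOW}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects facts on the capacity and proves a lower bound
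for Wronskians.
Section~\ref{sec:algorithm} establishes the formula, presents and analyzes the
algorithm, and then returns to (P) and to Frank's weight splitting.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]:=\{1,\ldots,n\}$, $e_j$ for unit vectors and $E_{ab}$ for matrix
units.
The Euclidean norm of a vector is $|\cdot|$.
The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$.
The $u$-th largest eigenvalue of a Hermitian matrix $Z$ is $\lambda_u(Z)$, and
$\Pi_U$ is the orthogonal projection onto a subspace $U$.
Logarithms are natural, and all constants in $O(\cdot)$ are absolute.

For a tuple $A$ of $n\times n$ matrices, let
\[
T_A(Y):=\sum_kA_kYA_k^*,\qquad \phi_A(Y):=\det T_A(Y)/\det Y .
\]
The map $T_A$ preserves the order $\preceq$. Hence, for $Y,Y'\succ0$ and
$\alpha,\beta>0$,
\begin{equation}\label{eqn:compare}
\alpha Y\preceq Y'\preceq\beta Y\quad\Longrightarrow\quad
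\phi_A(Y')\le(\beta/\alpha)^n\phi_A(Y).
\end{equation}
For nonsingular $P,Q$ and $B=PAQ$, we have
\begin{equation}\label{eqn:transform}
\capa B=|\det PQ|^2\capa A,\qquad \det T_B(I)=|\det PQ|^2\phi_A(QQ^*).
\end{equation}

\subsection{Capacity and operator scaling}
A subspace $U$ is {\em shrunk} for $A$ if $\dim\sum_kA_kU<\dim U$.
For $\gamma>0$, we say that $A$ is {\em $\gamma$-expanding} if
$\lambda_u(T_A(\Pi_U))\ge\gamma$ for every $u\in[n]$ and every subspace $U$ of
dimension $u$.

\begin{Lem}\label{lem:expanding}
\begin{itemize}
\item[{\rm (1)}] If $A$ has a shrunk subspace, then $\capa A=0$.
\item[{\rm (2)}] If $A$ is $\gamma$-expanding, then
$\lambda_u(T_A(Y))\ge\gamma\lambda_u(Y)$ for all $Y\succeq0$ and $u\in[n]$.
In particular, $\capa A\ge\gamma^n$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $U$ be shrunk of dimension $u$, and let $Y=\Pi_U+\delta I$ with
$\delta\to0$.
Then $\det T_A(Y)$ is at most a constant times $\delta^{n-u+1}$, whereas
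$\det Y\ge\delta^{n-u}$.

(2). We have $Y\succeq\lambda_u(Y)\Pi_U$, where $U$ is spanned by eigenvectors of
the $u$ largest eigenvalues.
\end{proof}

The next estimate is of a well-known type~\cite{LSW,Gurvits,GGOW}.

\begin{Lem}\label{lem:nearDS}
If $B$ is $\theta$-doubly stochastic with $\theta\le1/(4n)$, then
$e^{-4n^2\theta}\le\capa B\le e^{n\theta}$.
\end{Lem}
\begin{proof}
The upper bound follows by taking $Y=I$.
For the lower bound, let $Y\succ0$.
After unitary changes of bases, $Y={\rm diag}(y_j)$ and $T_B(Y)$ is diagonal.
Let $b_{ij}:=\sum_k|(B_k)_{ij}|^2$.
The matrix $b/(1+\theta)$ is doubly substochastic, and its entries sum to at
least $n-2n\theta$.
So it is a convex combination of partial permutation matrices, in which the full
permutations have total coefficient at least $1-2n\theta$.
Thus $b\ge(1-2n\theta)b'$ entrywise for a doubly stochastic $b'$.
The arithmetic-geometric mean inequality gives
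\[
\det T_B(Y)=\prod_i\sum_jb_{ij}y_j\ge(1-2n\theta)^n\prod_jy_j
\ge e^{-4n^2\theta}\det Y.\qedhere
\]
\end{proof}

\begin{Thm}[{\cite[Section 6]{AGLOW}}]\label{thm:AGLOW}
There is a deterministic algorithm that, given $\epsilon>0$ and a tuple $A$ with
Gaussian rational entries and $\capa A>0$, finds Gaussian rational matrices $P,Q$
such that $PAQ$ is $\epsilon$-doubly stochastic.
Its running time is polynomial in the total bit length of $A$ and
$\log(1/\epsilon)$.
\end{Thm}
In \cite{AGLOW} the entries are integral and the error is a squared Frobenius
norm. Clearing denominators and squaring $\epsilon$ gives the above form.

To avoid square roots, we use column pivoting.
Let $F$ be an $n\times N$ matrix of rank $n$.
Choose $n$ columns one by one, each time taking a column farthest from the span
of those already chosen.
The resulting $n\times n$ matrix is a {\em greedy basis} of $F$.
The squared distances are ratios of Gram determinants, so it is found in strongly
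polynomial time.

\begin{Lem}\label{lem:greedy}
Let $G$ be a greedy basis of $F$.
Then every column of $G^{-1}F$ has norm at most $2^n$, and
$GG^*\preceq FF^*\preceq N4^nGG^*$.
\end{Lem}
\begin{proof}
By Gram--Schmidt orthogonalization, write $G=G'R$, where $G'$ has orthogonal
columns and $R$ is upper triangular with unit diagonal.
By the greedy rule, every column of $F$ equals $G'r$ with $|r_i|\le1$ for all $i$.
In particular, $|R_{ij}|\le1$.
Back substitution gives $|(R^{-1}r)_i|\le2^{n-i}$.
This proves the first claim and the upper bound on $FF^*$.
The lower bound holds because $G$ is a submatrix of $F$.
\end{proof}

\subsection{A lower bound for Wronskians}
For $f\in\CC[z]$, let $|f|$ be the norm of its coefficient vector, and let
$\|f\|_\infty$ be the maximum of $|f(z)|$ over $|z|\le1$.
We use three classical facts for $f$ of degree at most $N$.
First, $|f|\le\|f\|_\infty\le\sqrt{N+1}\,|f|$.
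Second, $\|f'\|_\infty\le N\|f\|_\infty$ (Bernstein's inequality).
Third, if the radius of a disc is multiplied by $\rho\ge1$, then the maximum
modulus of $f$ on it grows by a factor of at most $\rho^N$.

The Wronskian $\Wr(f_1,\ldots,f_r):=\det(f_i^{(j-1)})_{i,j\in[r]}$ of linearly
independent polynomials is nonzero. We need a quantitative form of this fact.

\begin{Lem}\label{lem:wronskian}
Let $N\ge1$ and $K:=2(8N)^N$.
\begin{itemize}
\item[{\rm (1)}] If $f\neq0$ and $h$ have degree at most $N$, then
$\|h-cf\|_\infty\le K\|\Wr(f,h)\|_\infty/\|f\|_\infty$ for some $c\in\CC$.
\item[{\rm (2)}] Let $f_1,\ldots,f_r$ have degree at most $N/r$, and let
$\sigma>0$ satisfy $\|\sum_ia_if_i\|_\infty\ge\sigma|a|$ for all $a\in\CC^r$.
Then $\|\Wr(f_1,\ldots,f_r)\|_\infty\ge\sigma^rK^{-r^2}$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Take $z_0$ on the unit circle with $|f(z_0)|=\|f\|_\infty$, and let
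$c:=h(z_0)/f(z_0)$.
Let $\Omega$ be the closed disc of radius $1/(4N)$ that touches the unit circle
from inside at $z_0$.
For $z\in\Omega$ we have $|z-z_0|\le1/(2N)$, and hence
$|f(z)|\ge\|f\|_\infty/2$.
Integrating $(h/f)'=\Wr(f,h)/f^2$ from $z_0$, we obtain
\[
|h(z)-cf(z)|\le2\|\Wr(f,h)\|_\infty/\|f\|_\infty\quad(z\in\Omega).
\]
When the radius of $\Omega$ is multiplied by $8N$, it covers the unit disc.

(2). Let $w_0:=1$ and $w_j:=\Wr(f_1,\ldots,f_j)\ne0$.
We claim that for $0\le j<r$ and every $h$ of degree at most $N/r$,
\begin{equation}\label{eqn:dist}
\min_{a\in\CC^j}\Big\|h-\sum_{i\le j}a_if_i\Big\|_\infty
\le K^j\,\frac{\|\Wr(f_1,\ldots,f_j,h)\|_\infty}{\|w_j\|_\infty}.
\end{equation}
This is trivial for $j=0$. For $j\ge1$, Jacobi's identity says
\[
\Wr\big(w_j,\Wr(f_1,\ldots,f_{j-1},h)\big)=w_{j-1}\Wr(f_1,\ldots,f_j,h).
\]
By (1), there is $c$ with
\[
\frac{\|\Wr(f_1,\ldots,f_{j-1},h-cf_j)\|_\infty}{\|w_{j-1}\|_\infty}
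\le K\,\frac{\|\Wr(f_1,\ldots,f_j,h)\|_\infty}{\|w_j\|_\infty}.
\]
The claim for $j-1$, applied to $h-cf_j$, now gives (\ref{eqn:dist}).
Taking $h=f_{j+1}$ in (\ref{eqn:dist}), we get
$\|w_{j+1}\|_\infty\ge\sigma K^{-j}\|w_j\|_\infty$.
Multiply these inequalities over $j$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

Fix $n,m\ge1$ and a tuple $A=(A_1,\ldots,A_m)$ of complex $n\times n$ matrices.
Section~\ref{subsec:formulation} gives the formula for a nearly optimal scaling.
The algorithm is described in Section~\ref{subsec:description} and analyzed in
Section~\ref{subsec:analysis}.
Section~\ref{subsec:degdet} treats the problem (P).

\subsection{Algebraic formulation of operator scaling}\label{subsec:formulation}
Define
\[
\ell:=m+n,\quad g:=2n(\ell+1),\quad d:=ng+1,\quad d':=d+g,\quad
D:=(\ell+1)d,\quad\Gamma:=D^D.
\]
Then $\log\Gamma=O(n^2\ell^2\log\ell)$, and
\begin{equation}\label{eqn:count}
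nd'-nd<d,\qquad (u-1)d'<ud\quad(u\in[n]).
\end{equation}
We identify a polynomial of degree less than $d$ with the row vector of its
coefficients.
For such a polynomial $p$ and $k\in[\ell]$, let $H_kp$ be the unique polynomial of
degree less than $D$ with
\[
H_kp\equiv p \bmod (z-k)^d,\qquad
H_kp\equiv0\bmod(z-j)^d\quad(j\in\{0,1,\ldots,\ell\}\setminus\{k\}).
\]
Let $X_k\in\QQ^{d\times d'}$ be the matrix such that $pX_k$ lists the coefficients
of $z^{D-d'},\ldots,z^{D-1}$ in $H_kp$.
These matrices depend only on $n,m$, and are computed in time polynomial in $n,m$.
For a tuple $B$ of at most $\ell$ matrices of size $n\times n$, define
\[
L_B:\CC^{n\times d}\to\CC^{n\times d'},\qquad L_B(V):=\sum_kB_kVX_k .
\]
Shorter tuples are padded with zero matrices when necessary.

With $\omega(z):=\prod_{j=0}^\ell(z-j)^d$, Hermite's interpolation formula reads
\[
(H_kp)(z)=\frac1{2\pi{\rm i}}\oint_{|y-k|=1/2}
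\frac{\omega(y)-\omega(z)}{y-z}\,\frac{p(y)}{\omega(y)}\,dy .
\]
On the contour, $|\omega(y)|\ge2^{-D}$ and $|p(y)|\le(\ell+1)^d\|p\|_\infty$.
For $|z|\le1$, the difference quotient has modulus at most $D(2\ell+2)^D$.
Therefore
\begin{equation}\label{eqn:chi}
\|H_kp\|_\infty\le\Gamma^{O(1)}|p|,\qquad
\chi:=1+\sum_{k=1}^\ell\|X_k\|\le\Gamma^{O(1)}.
\end{equation}
The following lemma contains everything else that we need about the $X_k$.

\begin{Lem}\label{lem:design}
There is a number $\eta=\Gamma^{-O(n^3)}\le1$, depending only on $n,m$, with the
following property.
If $u\in[n]$, $S\in\CC^{u\times d}$ and $C_1,\ldots,C_\ell\in\CC^{u\times u}$
satisfy $SS^*=I$ and $\sum_kC_kC_k^*=I$, then $\|\sum_kC_kSX_k\|\ge\eta$.
\end{Lem}
\begin{proof}
Let $\zeta:=\|\sum_kC_kSX_k\|$ and $N:=2nD$.
Let $p=(p_1,\ldots,p_u)^\top$ be the polynomials given by the rows of $S$.
Let $q:=\sum_kH_k(C_kp)$, where $H_k$ acts on each component.
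With $C_0:=0$, we have
\begin{equation}\label{eqn:congruence}
q\equiv C_kp\bmod(z-k)^d\quad(k=0,1,\ldots,\ell).
\end{equation}
We bound $w:=\Wr(p_1,\ldots,p_u,q_1,\ldots,q_u)$ from both sides.

For the lower bound, let $f:=ap+bq$ for row vectors $a,b\in\CC^u$.
By (\ref{eqn:congruence}), the remainder of $f$ modulo $(z-k)^d$ is $(a+bC_k)p$.
Its coefficient vector has norm $|a+bC_k|$, since $SS^*=I$.
This remainder is a Taylor polynomial of $f$ at $k$.
By Cauchy's estimate, the Taylor coefficients have modulus at most
$(\ell+1)^D\|f\|_\infty$. Hence
\[
|a+bC_k|\le\Gamma^{O(1)}\|f\|_\infty\quad(k=0,1,\ldots,\ell).
\]
The case $k=0$ bounds $|a|$.
The other cases then bound $|b|$, because $|b|^2=\sum_k|bC_k|^2$.
So Lemma~\ref{lem:wronskian}~(2) applies with $r=2u$, $\sigma=\Gamma^{-O(1)}$ and
$K=\Gamma^{O(n)}$. It gives
\begin{equation}\label{eqn:lower}
\|w\|_\infty\ge\Gamma^{-O(n^3)}.
\end{equation}

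For the upper bound, note that $w$ does not change when $q$ is replaced by
$q-C_kp$.
The components of $q-C_kp$ and their first $2u-1$ derivatives are divisible by
$(z-k)^{d-2u}$. Thus $w$ is divisible by
\[
v(z):=\prod_{k=0}^\ell(z-k)^{u(d-2u)},\qquad\mbox{where}\quad
u(D-g)\le\deg v\le N.
\]
Let $\tilde q$ be obtained from $q$ by deleting the terms of degree at least
$D-d'$, and let $\tilde w:=\Wr(p_1,\ldots,p_u,\tilde q_1,\ldots,\tilde q_u)$. Then
\[
\deg\tilde w\le u(d-1)+u(D-d'-1)<u(D-g)\le\deg v.
\]
The deleted coefficients form the matrix $\sum_kC_kSX_k$.
So $\|q_i-\tilde q_i\|_\infty\le\sqrt D\,\zeta$.
By (\ref{eqn:chi}), all of $p_i,q_i,\tilde q_i$ have norm at most $\Gamma^{O(1)}$.
Replace $q_i$ by $\tilde q_i$ one index at a time and expand the determinants.
Bernstein's inequality gives
\[
\|w-\tilde w\|_\infty\le u\,(2u)!\,D^{4u^2}\,\Gamma^{O(n)}\zeta
\le\Gamma^{O(n)}\zeta .
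\]
Since $w/v$ is a polynomial, for $|z|\le1$ we have
\[
(w/v)(z)=\frac1{2\pi{\rm i}}\oint_{|y|=\ell+1}
\frac{w(y)-\tilde w(y)}{v(y)(y-z)}\,dy .
\]
Indeed, the term with $\tilde w$ integrates to zero: all its poles are inside the
contour, and it decays at least like $y^{-2}$.
On the contour, $|v(y)|\ge1$ and
$|w(y)-\tilde w(y)|\le(\ell+1)^N\|w-\tilde w\|_\infty$.
Also $\|v\|_\infty\le(\ell+1)^N$. Therefore
\[
\|w\|_\infty\le2(\ell+1)^{2N}\|w-\tilde w\|_\infty\le\Gamma^{O(n)}\zeta.
\]
Together with (\ref{eqn:lower}), this proves the lemma.
\end{proof}

\begin{Prop}[cf.\ \cite{CGGRT,KS}]\label{prop:criterion}
Let $B$ be a tuple of at most $\ell$ matrices of size $n\times n$.
\begin{itemize}
\item[{\rm (1)}] If $L_B(V)=0$ and $V\ne0$, then the column space of $V$ is shrunk
for $B$.
\item[{\rm (2)}] $L_B$ is injective if and only if $\capa B>0$.
\end{itemize}
\end{Prop}
\begin{proof}
(1). Let $u$ be the rank of $V$.
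Write $V=JS$ with $J\in\CC^{n\times u}$ and $SS^*=I$.
If the column space is not shrunk, then $T_B(JJ^*)$ has rank at least $u$.
So $G\,T_B(JJ^*)G^*=I$ for some $G\in\CC^{u\times n}$.
The matrices $C_k:=GB_kJ$ satisfy $\sum_kC_kC_k^*=I$ and
$\sum_kC_kSX_k=GL_B(V)=0$.
This contradicts Lemma~\ref{lem:design}.

(2). The if part follows from (1) and Lemma~\ref{lem:expanding}~(1).
Conversely, suppose that $\|L_B(V)\|\ge c\|V\|$ for all $V$, where $c>0$.
Let $U$ have dimension $u$.
Let $Z$ be spanned by eigenvectors of the $u-1$ largest eigenvalues of
$T_B(\Pi_U)$, and let $\lambda$ be the next eigenvalue.
Then $\|(I-\Pi_Z)B_k\Pi_U\|\le\sqrt\lambda$ for each $k$.
By (\ref{eqn:count}), there is $V\ne0$ with columns in $U$ and $\Pi_ZL_B(V)=0$.
For this $V$ we have $c\|V\|\le\|L_B(V)\|\le\sqrt\lambda\,\chi\|V\|$.
Thus $B$ is $(c/\chi)^2$-expanding, and Lemma~\ref{lem:expanding}~(2) applies.
\end{proof}

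\begin{Prop}\label{prop:robust}
There is a number $\kappa=\Gamma^{O(n^4)}$, depending only on $n,m$, with the
following property.
Let $B$ be a $1/(2n+2)$-expanding tuple of at most $\ell$ matrices with
$T_B(I)\preceq I$.
Then $\|V\|\le\kappa\|L_B(V)\|$ for all $V\in\CC^{n\times d}$.
\end{Prop}
\begin{proof}
Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $V$, and let
$\sigma_{n+1}:=0$.
Take $u\in[n]$ with $\sigma_u>0$.
By the singular value decomposition, $V=JS+V'$, where $J\in\CC^{n\times u}$ has
singular values $\sigma_1,\ldots,\sigma_u$, $SS^*=I$, and $\|V'\|=\sigma_{u+1}$.
By Lemma~\ref{lem:expanding}~(2), $\lambda_u(T_B(JJ^*))\ge\sigma_u^2/(2n+2)$.
Hence there is $G\in\CC^{u\times n}$ with
\[
G\,T_B(JJ^*)G^*=I,\qquad\|G\|\le\sqrt{2n+2}/\sigma_u .
\]
Apply Lemma~\ref{lem:design} to $C_k:=GB_kJ$. Since $\|B_k\|\le1$, we get
\[
\eta\le\|GL_B(V-V')\|\le
\frac{\sqrt{2n+2}}{\sigma_u}\big(\|L_B(V)\|+\chi\sigma_{u+1}\big).
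\]
Thus $\sigma_u\le\rho\,(\|L_B(V)\|+\sigma_{u+1})$ for
$\rho:=\sqrt{2n+2}\,\chi/\eta\ge1$.
This inequality also holds if $\sigma_u=0$.
Using it for $u=n,n-1,\ldots,1$, we obtain $\sigma_1\le n\rho^n\|L_B(V)\|$.
\end{proof}

The infimum defining the capacity need not be attained.
The next lemma provides a nearly optimal scaling to which the formula will be
compared. It is used only in the analysis.

\begin{Lem}\label{lem:normal}
If $\capa A>0$, then there are nonsingular $P,Q$ such that $B:=PAQ$ has the
following properties.
\begin{itemize}
\item[{\rm (1)}] $T_B(I)+PP^*=I$.
\item[{\rm (2)}] $B$ is $1/(n+1)$-expanding.
\item[{\rm (3)}] For every unit vector $h\in\CC^n$ and $\Pi:=I-hh^*$, the tuple
\[
B^h:=(B_1\Pi,\ldots,B_m\Pi,\ Pe_1h^*,\ldots,Pe_nh^*)
\]
is $1/(2n+2)$-expanding and satisfies $T_{B^h}(I)\preceq I$.
\end{itemize}
\end{Lem}
\begin{proof}
For $Y\succ0$, let
\[
\Phi(Y):=(n+1)\log\det(I+T_A(Y))-n\log\det Y .
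\]
We have $\Phi(Y)\ge\log\det(I+T_A(Y))+n\log\capa A$.
So $T_A(Y)$ is bounded on each sublevel set of $\Phi$.
The $A_k$ have no common kernel, so $Y$ is bounded there too.
Also $\Phi(Y)\ge-n\log\det Y$.
Thus the sublevel sets are compact, and $\Phi$ has a minimizer $Y$.
Stationarity means
\[
(n+1)\sum_kA_k^*(I+T_A(Y))^{-1}A_k=nY^{-1}.
\]
Let $P:=(I+T_A(Y))^{-1/2}$ and $Q:=Y^{1/2}$.
Then (1) holds and $\sum_kB_k^*B_k=\frac n{n+1}I$.
Taking traces in (1), we get $\tr PP^*=\frac n{n+1}$.

We use the following observation twice:
\begin{equation}\label{eqn:trace}
0\preceq Z\preceq I,\quad\tr Z=\frac{un}{n+1}
\quad\Longrightarrow\quad\lambda_u(Z)\ge\frac1{n+1}.
\end{equation}
It follows from $\tr Z\le(u-1)+(n-u+1)\lambda_u(Z)$.
Let $U$ be a subspace of dimension $u$.
Applying (\ref{eqn:trace}) to $Z=T_B(\Pi_U)$ proves (2).

For (3), we have $T_{B^h}(I)=T_B(\Pi)+PP^*\preceq I$, and
\[
T_{B^h}(\Pi_U)=T_B(\Pi\,\Pi_U\Pi)+aPP^*,\qquad a:=h^*\Pi_Uh .
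\]
Suppose that $a\le1/2$.
The matrix $\Pi\,\Pi_U\Pi$ has rank at most $u$, eigenvalues in $[0,1]$, and trace
$u-a$.
So its $u$-th eigenvalue is at least $1/2$, and the bound follows from (2) and
Lemma~\ref{lem:expanding}~(2).
Suppose that $a>1/2$.
Take a subspace $U'\subseteq U\cap h^\perp$ of dimension $u-1$.
Then $T_{B^h}(\Pi_U)\succeq Z/2$ for $Z:=T_B(\Pi_{U'})+PP^*$, and
(\ref{eqn:trace}) applies to this $Z$.
\end{proof}

Suppose that $L_A$ is injective.
Let $L_A^+:=(L_A^*L_A)^{-1}L_A^*$, where the adjoint refers to the Frobenius inner
product.
Let $F_A$ be the $n\times ndd'$ matrix formed by placing the matrices
$L_A^+(E_{ab})$ $(a\in[n],b\in[d'])$ side by side. Define
\[
Y_A:=F_AF_A^*.
\]
Equivalently, $Y_A$ is the partial trace of $(L_A^*L_A)^{-1}$ over the factor
$\CC^d$.

\begin{Thm}\label{thm:formula}
If $\capa A>0$, then $Y_A\succ0$ and $\phi_A(Y_A)\le\Gamma^{O(n^5)}\capa A$.
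\end{Thm}
\begin{proof}
Take $P,Q,B$ from Lemma~\ref{lem:normal}.
We show that $Y_A$ is comparable to $QQ^*$.
Fix a unit vector $h$.
The number $h^*Q^{-1}Y_A(Q^{-1})^*h$ is the squared Hilbert--Schmidt norm of the
linear map $W\mapsto h^*Q^{-1}L_A^+(W)$.
This map has rank at most $d$. So its operator norm $\nu$ satisfies
\begin{equation}\label{eqn:HS}
\nu^2\le h^*Q^{-1}Y_A(Q^{-1})^*h\le d\nu^2 .
\end{equation}
The map $L_A^+$ sends the unit ball onto $\{V\mid\|L_A(V)\|_F\le1\}$, and
$L_B(V)=PL_A(QV)$. Hence
\[
\nu=\max\{\,|h^*V|\ \mid\ L_B(V)=PW \mbox{ for some } W \mbox{ with }
\|W\|_F\le1\}.
\]
Since $\|P\|\le1$, Proposition~\ref{prop:robust} gives $\nu\le\kappa$.

For a lower bound, apply Proposition~\ref{prop:robust} to $B^h$.
It shows that $L_{B^h}$ is injective.
By (\ref{eqn:count}), its image has codimension less than $d$.
So there are a unit row vector $x\in\CC^d$ and a matrix $V'$ with
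\[
L_B(hx)=L_{B^h}(V'),\qquad\|V'\|\le\kappa\|L_B(hx)\|\le\kappa\chi .
\]
By the definition of $B^h$,
\[
L_{B^h}(V')=L_B(\Pi V')+PW,\qquad W:=\sum_{j=1}^ne_jh^*V'X_{m+j},
\]
and $\|W\|_F\le\kappa\chi^2$.
The matrix $V:=hx-\Pi V'$ satisfies $L_B(V)=PW$ and $h^*V=x$.
Therefore $\nu\ge1/(\kappa\chi^2)$.

As $h$ was arbitrary, (\ref{eqn:HS}) yields
\[
(\kappa\chi^2)^{-2}\,QQ^*\preceq Y_A\preceq d\kappa^2\,QQ^* .
\]
By (\ref{eqn:transform}) and Lemmas~\ref{lem:expanding}~(2) and~\ref{lem:normal},
\[
\phi_A(QQ^*)/\capa A=\det T_B(I)/\capa B\le(n+1)^n .
\]
Now (\ref{eqn:compare}) gives
$\phi_A(Y_A)\le\big((n+1)d\kappa^4\chi^4\big)^n\capa A$.
\end{proof}

\subsection{Algorithm description}\label{subsec:description}
The algorithm first applies the scaling given by Theorem~\ref{thm:formula}.
After this, the entries and the optimality gap are bounded in terms of $n,m$.
It then approximates the tuple by one with short entries and calls
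Theorem~\ref{thm:AGLOW}.
The scaling returned by that call could amplify the approximation error.
To prevent this, we append small matrices.
For a tuple $B$ and an integer $j\ge0$, let $B^{(j)}$ consist of $B$ and the $n^2$
matrices $2^{-j}E_{ab}$ $(a,b\in[n])$. Then
\[
T_{B^{(j)}}(Y)=T_B(Y)+4^{-j}(\tr Y)I,
\]
so $B^{(j)}$ always has positive capacity.

\begin{description}
\item[Algorithm: Deg-Det-Scaling]
\item[Input:] $A_1,\ldots,A_m\in\CC^{n\times n}$ and
$\epsilon\in\{1/2,1/4,1/8,\ldots\}$.
\item[Output:] A shrunk subspace, or $P,Q$ such that $PAQ$ is $\epsilon$-doubly
stochastic.
\item[0:] Compute the matrix of $L_A$.
If $L_A(V)=0$ for some $V\ne0$, then output the column space of $V$ and stop.
\item[1:] Let $Q_0$ be a greedy basis of $F_A$.
Let $P_0$ be the inverse of a greedy basis of $(A_1Q_0\ \cdots\ A_mQ_0)$.
Let $B:=P_0AQ_0$, $\theta:=\epsilon/(40n^2)$ and $j:=0$.
\item[2:] By bisection on the real and imaginary parts of the entries of $B$, find
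a tuple $\tilde B$ with dyadic entries such that
\[
\Big(\sum_k\|B_k-\tilde B_k\|_F^2\Big)^{1/2}\le\frac{2^{-j}\theta}{12n}.
\]
\item[3:] By Theorem~\ref{thm:AGLOW}, find $P,Q$ such that $P\tilde B^{(j)}Q$ is
$\theta/2$-doubly stochastic.
\item[4:] If $PBQ$ is $\epsilon$-doubly stochastic, then output $PP_0$ and $Q_0Q$
and stop. Otherwise let $j\leftarrow j+1$ and go to step 2.
\end{description}

The test in step 4 asks whether four Hermitian matrices are positive
semidefinite, which Gaussian elimination decides.
The output is correct by this test and by Proposition~\ref{prop:criterion}~(1).
If step 1 is reached, then $\capa A>0$ by Proposition~\ref{prop:criterion}~(2),
so both greedy bases exist.

\subsection{Analysis}\label{subsec:analysis}

\begin{Lem}\label{lem:step1}
The entries of the tuple $B$ in step 1 have modulus at most $2^n$.
Moreover, $T_B(I)\preceq mn4^nI$ and $\capa B\ge\Gamma^{-O(n^5)}$.
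\end{Lem}
\begin{proof}
Lemma~\ref{lem:greedy} for the second greedy basis gives the bound on the entries
and $I\preceq T_B(I)\preceq mn4^nI$.
For the first greedy basis, the same lemma and (\ref{eqn:compare}) give
$\phi_A(Q_0Q_0^*)\le(ndd'4^n)^n\phi_A(Y_A)$.
By (\ref{eqn:transform}) and Theorem~\ref{thm:formula},
\[
\capa B=\frac{\det T_B(I)\,\capa A}{\phi_A(Q_0Q_0^*)}\ge\Gamma^{-O(n^5)}.\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:rounds}
Steps 2--4 are executed at most ${\rm poly}(n,m)\log(1/\epsilon)$ times.
\end{Lem}
\begin{proof}
Let $\psi_j:=\log(\capa B^{(j)}/\capa B)$.
Then $\psi_0\ge\psi_1\ge\cdots\ge0$.
Since $\capa B^{(0)}\le\det(T_B(I)+nI)$, Lemma~\ref{lem:step1} gives
$\psi_0=O(n^5\log\Gamma)$.

Consider round $j$, with $P,Q$ found in step 3.
The total squared Frobenius norm of the appended matrices after scaling is
\[
\mu:=\sum_{a,b}\|2^{-j}PE_{ab}Q\|_F^2=4^{-j}\|P\|_F^2\|Q\|_F^2 .
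\]
As $P\tilde B^{(j)}Q$ is $\theta/2$-doubly stochastic, $\mu\le2n$.
By step 2, the Frobenius distance between $PB^{(j)}Q$ and $P\tilde B^{(j)}Q$ is
therefore at most $\sqrt{2n}\,\theta/(12n)\le\theta/8$.
The block row and the block column formed by $P\tilde B^{(j)}Q$ have spectral norm
at most $\sqrt2$.
So their $n\times n$ Gram matrices change by at most
$2\sqrt2\,\theta/8+(\theta/8)^2\le\theta/2$.
Thus $PB^{(j)}Q$ is $\theta$-doubly stochastic, and $PBQ$ is
$(\theta+\mu)$-doubly stochastic.

Suppose that the test in step 4 fails.
Then $\mu>\epsilon-\theta>\epsilon/2$.
Let $\Delta:=|\det PQ|^2$.
By Lemma~\ref{lem:nearDS} and (\ref{eqn:transform}),
\begin{equation}\label{eqn:capj}
e^{-4n^2\theta}\le\Delta\capa B^{(j)}\le e^{n\theta}.
\end{equation}
For $C:=PB^{(j+1)}Q$, we have $\tr T_C(I)\le n(1+\theta)-3\mu/4$. Hence
\[
\Delta\capa B^{(j+1)}\le\det T_C(I)\le\big(\tr T_C(I)/n\big)^n
\le e^{n\theta-3\mu/4}.
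\]
Since $5n^2\theta=\epsilon/8<\mu/4$, we obtain
\begin{equation}\label{eqn:decrease}
\psi_j-\psi_{j+1}\ge3\mu/4-5n^2\theta\ge\mu/2>\epsilon/4 .
\end{equation}
If $\mu>1/(8n)$, then this decrease is at least $1/(16n)$.
Otherwise $PBQ$ is $2\mu$-doubly stochastic with $2\mu\le1/(4n)$.
Then Lemma~\ref{lem:nearDS} gives $\Delta\capa B\ge e^{-8n^2\mu}$, and
(\ref{eqn:capj}) gives $\psi_j\le9n^2\mu$.
So the decrease is at least $\psi_j/(18n^2)$. In both cases,
\[
\psi_{j+1}\le\Big(1-\frac1{18n^2(1+\psi_0)}\Big)\psi_j .
\]
By (\ref{eqn:decrease}), the test can fail only while $\psi_j>\epsilon/4$.
The lemma follows.
\end{proof}

It remains to count operations and to bound the bit length.
Steps 0 and 1 are a composition of a constant number of procedures on matrices of
polynomial size: linear maps and products, a kernel computation, inversions, and
greedy bases.
Each of them is strongly polynomial~\cite{Edmonds}, and hence so is the
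composition.

By Lemma~\ref{lem:step1}, each bisection in step 2 starts from $[-2^n,2^n]$.
It takes $O(n+j+\log(m/\epsilon))$ comparisons and produces a number with that
many bits.
By Lemma~\ref{lem:rounds}, the input of step 3 thus has total bit length
${\rm poly}(n,m,\log(1/\epsilon))$, regardless of $A$.
So step 3, simulated bit by bit, takes ${\rm poly}(n,m,\log(1/\epsilon))$
operations, and its output has that many bits.
Every round starts again from the same tuple $B$, so the bit length does not
accumulate over the rounds.

Finally, run the algorithm with an accuracy between $\epsilon/(16n^2)$ and
$\epsilon/(8n^2)$.
If it returns a shrunk subspace, then $\capa A=0$.
If it returns $P,Q$, then by Lemma~\ref{lem:nearDS} and (\ref{eqn:transform}),
$|\det PQ|^{-2}$ is within a factor $e^{\epsilon/2}\le1+\epsilon$ of $\capa A$.
We have proved:

\begin{Thm}\label{thm:main}
Algorithm {\bf Deg-Det-Scaling} is deterministic and strongly polynomial.
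Given a tuple $A$ of $m$ complex $n\times n$ matrices, it finds a shrunk subspace
if $\capa A=0$, and an $\epsilon$-doubly stochastic scaling $PAQ$ if $\capa A>0$.
Consequently, $\capa A$ can be approximated within a factor $1+\epsilon$ in
deterministic strongly polynomial time.
\end{Thm}

\begin{Ex}\label{ex:forster}
Let $a_1,\ldots,a_s$ span $\CC^r$.
For positive $y\in\mathbb{R}^s$, let $G(y):=\sum_jy_ja_ja_j^*$ and
$\tau_j(y):=y_ja_j^*G(y)^{-1}a_j$.
In the format of \cite{DR}, the Forster transform problem asks for $y$ with all
$\tau_j(y)$ close to $r/s$.
Suppose that this is possible to every accuracy.

Let $A$ consist of the square matrices $(a_je_j^\top)\otimes E_{ab}$, where
$j\in[s]$ and $E_{ab}$ ranges over the $s\times r$ matrix units.
For accurate $y$, the matrices $(rG(y))^{-1/2}\otimes I$ and
${\rm diag}(y)^{1/2}\otimes I$ make $A$ nearly doubly stochastic.
So $\capa A>0$ by Lemma~\ref{lem:nearDS}.

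Let $P,Q$ be the output of the algorithm.
Let $Y$ and $Z$ be the partial traces of $QQ^*$ and $P^*P$ over the second factor,
and let $y_j:=Y_{jj}$.
Since $PAQ$ is $\epsilon$-doubly stochastic, the following relations hold up to
factors $1\pm\epsilon$ in the order $\preceq$:
\[
P^*P\approx G(y)^{-1}\otimes I_s,\qquad
QQ^*\approx{\rm diag}(a_j^*Za_j)^{-1}\otimes I_r .
\]
Taking partial traces gives $Z\approx sG(y)^{-1}$ and $y_ja_j^*Za_j\approx r$.
Thus $\tau_j(y)$ is within a factor $(1+\epsilon)/(1-\epsilon)$ of $r/s$.
So Forster transforms can be computed in strongly polynomial time without a
rounding operation.
\end{Ex}

\subsection{Relation to Deg-Det and Frank's algorithm}\label{subsec:degdet}
We now show that the proof of Theorem~\ref{thm:formula} loses nothing when the
absolute value is replaced by the degree.
Let ${\cal R}\subseteq\QQ(t)$ be the ring of proper rational functions.
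The degree of a matrix is the maximum degree of its entries.
For a proper matrix $B$, let $B^0$ denote its value at $t=\infty$, as in
\cite{FH}.

We recall the update of {\bf Deg-Det} in terms of subspaces.
Let $(P,Q)$ be feasible for (P), and let $B_k:=PM_kQ$.
Let $U,Z\subseteq\QQ^n$ satisfy $B_k^0U\subseteq Z$ for all $k$.
Multiply $P$ from the left and $Q$ from the right by constant matrices so that $U$
and $Z$ become coordinate subspaces.
Then multiply the rows of $P$ outside $Z$ by $t$, and the columns of $Q$ outside
$U$ by $t^{-1}$.
This {\em $(U,Z)$-update} keeps feasibility.
It changes the objective by $\dim U-\dim Z$, and it increases $\deg\det P$ by
$n-\dim Z$.
If $P$ is proper and $\im P^0\subseteq Z$, then $P$ stays proper.

Since the $X_k$ are rational, $L_M(V):=\sum_kM_kVX_k$ is defined over $\QQ(t)$. Let
\[
{\cal E}:=\{V\in\QQ(t)^{n\times d}\mid L_M(V)\mbox{ is proper}\}.
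\]
Let $\Lambda\subseteq\QQ(t)^n$ be the ${\cal R}$-module generated by the columns of
the members of ${\cal E}$. It is the counterpart of $Y_A$.

\begin{Thm}\label{thm:degdet}
Let $M_1,\ldots,M_m\in\QQ(t)^{n\times n}$.
\begin{itemize}
\item[{\rm (1)}] The problem {\rm (P)} is bounded if and only if $L_M$ is
injective.
\item[{\rm (2)}] Suppose that {\rm (P)} is bounded.
Let the columns of $Q_0$ be a basis of $\Lambda$.
Let the columns of $P_0^{-1}$ be a basis of the ${\cal R}$-module generated by the
columns of $M_1Q_0,\ldots,M_mQ_0$.
Then $(P_0,Q_0)$ is optimal for {\rm (P)}.
\end{itemize}
In particular, {\rm (P)} is solved deterministically with ${\rm poly}(n,m)$
operations in $\QQ(t)$ and comparisons of degrees.
\end{Thm}
\begin{proof}
Suppose first that $L_M$ is injective.
It has a left inverse, so there is $c$ with $\deg L_M(V)\ge\deg V-c$ for all $V$.
This bound persists when the $M_k$ are multiplied on either side by a matrix in
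$GL_n({\cal R})$.
Let $(P,Q)$ be feasible.
By the Smith form over ${\cal R}$, we may assume that
$P={\rm diag}(t^{\alpha_i})$ and $Q={\rm diag}(t^{\beta_j})$, with $\alpha$
nondecreasing and $\beta$ nonincreasing.
Then $\deg(M_k)_{ij}\le-\alpha_u-\beta_u$ whenever $i\ge u\ge j$.
By (\ref{eqn:count}), there is $V\ne0$, supported on the first $u$ rows, such that
the first $u-1$ rows of $L_M(V)$ vanish.
For this $V$, $\deg L_M(V)\le\deg V-\alpha_u-\beta_u$.
Hence $\alpha_u+\beta_u\le c$ for all $u$, and the objective is at most $nc$.

Suppose next that (P) is bounded.
Replacing $(P,Q)$ by $(t^{-j}P,t^jQ)$ shows that some optimal solution has $P$
proper.
Among such solutions, choose one with $\deg\det P$ maximum, and let $B:=PMQ$.
The tuple $B^0$ has no shrunk subspace in $\QQ^n$, since otherwise an update would
increase the objective.
By Proposition~\ref{prop:criterion}~(1), $L_{B^0}$ is injective.
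Looking at leading coefficients, we see that $L_B$ preserves degrees.
As $L_B(V)=PL_M(QV)$, the map $L_M$ is injective, which completes (1).
As $P$ is proper, the same identity shows that $Q^{-1}\Lambda\subseteq{\cal R}^n$.

We show that equality holds.
Let $h\in\QQ^n$ be nonzero, and let $\Pi$ be the orthogonal projection onto
$h^\perp$.
Define $B^h$ as in Lemma~\ref{lem:normal}.
Suppose that $(B^h)^0$ has a shrunk subspace $U\subseteq\QQ^n$.
Then $U\not\subseteq h^\perp$, because $B^0$ has none. Let
\[
U':=U\cap h^\perp,\qquad Z:=\sum_kB_k^0U'+\im P^0 .
\]
The space $Z$ is contained in the image of $U$ under $(B^h)^0$.
So $\dim Z\le\dim U'<n$.
The $(U',Z)$-update keeps optimality and the properness of $P$, and it increases
$\deg\det P$.
This contradicts our choice.
Hence $L_{B^h}$ also preserves degrees.

By (\ref{eqn:count}), there are a row vector $x\in\QQ(t)^d$ of degree $0$ and a
matrix $V'$ with $L_B(hx)=L_{B^h}(V')$.
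Then $V'$ is proper.
As in the proof of Theorem~\ref{thm:formula}, $V:=hx-\Pi V'$ satisfies $L_B(V)=PW$
with $W$ proper.
Thus $QV\in{\cal E}$, and $h^\top V^0=|h|^2x^0\ne0$.
Since $h$ was arbitrary, the vectors $v^0$ $(v\in Q^{-1}\Lambda)$ span $\QQ^n$.
So $Q^{-1}\Lambda$ contains the columns of a matrix in $GL_n({\cal R})$, and
$\Lambda=Q{\cal R}^n$.

It follows that $Q_0\in Q\cdot GL_n({\cal R})$, so $(P,Q_0)$ is optimal.
The columns of the $M_kQ_0$ span $\QQ(t)^n$, because those of the $B_k^0$ span
$\QQ^n$.
They lie in $P^{-1}{\cal R}^n$.
Hence $PP_0^{-1}$ is proper, and $\deg\det P_0\ge\deg\det P$.
Since $(P_0,Q_0)$ is feasible, this proves (2).

For the last statement, note that a basis of a finitely generated
${\cal R}$-module can be selected from its generators by Gaussian elimination.
In each coordinate one pivots on an entry of maximum degree, so that all
multipliers are proper.
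Apply this to the rows of the matrix of $L_M$.
The inverse of the selected square submatrix has columns that generate ${\cal E}$.
Two more selections give $Q_0$ and $P_0^{-1}$.
\end{proof}

An operation in $\QQ(t)$ is expensive when exponents are written in binary.
So Theorem~\ref{thm:degdet} does not replace the algorithms of \cite{FH,HI,HIOS}.
It does describe in closed form the dual solution that they seek, as our last
example shows.

\begin{Ex}
Let $M_i=a_ib_i^\top t^{c_i}$ $(i\in[m])$ with nonzero $a_i,b_i\in\QQ^n$ and
$c_i\in\ZZ$.
Suppose that the matroids of the $a_i$ and of the $b_i$ have a common independent
set of size $n$, and let $c^*$ be the maximum weight of such a set.
The value of (P) is $-c^*$; see \cite[Section 3.1]{FH}. Define
\[
c_i^2:=-\max\{\deg b_i^\top V\mid V\in{\cal E}\},\qquad c_i^1:=c_i-c_i^2 .
\]
Then $c_i^2=-\deg b_i^\top Q_0$, and feasibility gives $c_i^1\le-\deg P_0a_i$.
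The degree of a determinant is at most the sum of the degrees of its rows, and
also of its columns.
So any bases $I_1$ and $I_2$ of the first and the second matroid satisfy
\[
c^1(I_1)+c^2(I_2)\le-\deg\det P_0-\deg\det Q_0=c^*,
\]
where the equality is Theorem~\ref{thm:degdet}.
Hence every optimal common base maximizes $c^1$ in the first matroid and $c^2$ in
the second.
That is, $c=c^1+c^2$ is an optimal weight splitting in the sense of
Frank~\cite{Frank}.
\end{Ex}

\end{document}
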